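# Orienting the simplex in lasso penalized vertex discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) codes $k$ classes by the vertices of a regular simplex in $\mathbb R^{k-1}$. Its loss is indifferent to how the classes are numbered, but its lasso penalty is not. We ask how much of this arbitrariness can be removed by rotating the simplex. For the simplex in common use, renumbering can change the penalty by a factor $\sqrt k-o(1)$, which is asymptotically the worst possible. In a high-dimensional Gaussian model, a marker of class 1 needs $k$ times as many cases to be selected as a marker of any other class. Classical nested contrasts reduce the first factor to about $\log k$ and no further. We construct an orientation for which it is below 12 for every $k$ and every symmetric norm penalty. The same orientation is minimax for marker selection. Exact invariance is possible only for $k=2$ and $k=4$, and no bounded factor is possible for nonconvex bridge penalties.

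## 1. Introduction

A classifier for $k$ categories needs only $k-1$ linear scores. Many methods nevertheless carry $k$ of them in order to treat the categories alike. The redundancy is then removed by a constraint [Wang and Shen (2007)] or by the penalty [Friedman, Hastie and Tibshirani (2010)]. Simplex coding promises symmetry without redundancy. It underlies vertex discriminant analysis (VDA) [Lange and Wu (2008); Wu and Lange (2010)] and related large-margin methods [Mroueh et al. (2012); Zhang and Liu (2014)].

Wu and Lange (2010) add lasso and Euclidean penalties to VDA. They observe that the orientation of the simplex is irrelevant under a Euclidean penalty and remark that the lasso gives up some symmetry. The lost symmetry has a concrete meaning. Under a lasso penalty, the genes selected to distinguish tumor types can depend on the order in which the types are listed. How strong is this dependence, and can a better orientation remove it?

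Related issues arise in coding categorical predictors [Detmer and Slawski (2018)] and in compositional regression, where Lin et al. (2014) secure permutation invariance through a constraint. The classical orientations are nested contrasts, including those of Helmert and Haar [Lancaster (1965); Egozcue and Pawlowsky-Glahn (2005)]. Cheon and Shader (2000) count the nonzero entries of such matrices. We know of no earlier bounds on the sensitivity of the lasso to renumbering in $k-1$ orthonormal coordinates.

Our main findings are that (a) the standard simplex is asymptotically the most sensitive of all orientations, (b) the sample size needed to select a class marker has a sharp threshold that depends on the orientation, (c) an explicit new orientation has bounded sensitivity and the best possible worst-class threshold, (d) no system of nested contrasts has bounded sensitivity, and (e) the bound in (c) can be neither strengthened to exact invariance nor extended to nonconvex bridge penalties.

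Section 2 defines sensitivity to renumbering, and Section 3 treats marker selection. Section 4 presents the new orientation, and Section 5 gives lower bounds. Section 6 discusses what remains open. All proofs appear in the Appendix.

## 2. Class labels and the lasso

### 2.1. Orientations of the simplex

An *orientation* is a $k\times(k-1)$ matrix $Q$ with $Q^tQ=I$ and $Q^t\mathbf 1=0$. Thus $QQ^t=I-k^{-1}\mathbf 1\mathbf 1^t$. We write $q_h$ for its columns and $w_j=Q^te_j$ for its rows. The points
$$v_j=\sqrt{k/(k-1)}\;w_j$$
form a regular simplex inscribed in the unit sphere, and every such simplex arises in this way. The *standard* simplex of Lange and Wu (2008) has
$$w_1=\frac1{\sqrt k}\mathbf 1,\qquad w_j=e_{j-1}-\frac1{k-\sqrt k}\mathbf 1\quad(2\le j\le k).\tag{2.1}$$

Suppose case $i$ has predictors $x_i\in\mathbb R^p$ and class vertex $y_i$. Lasso penalized VDA minimizes
$$f(A,b)=\frac1n\sum_{i=1}^n g(y_i-Ax_i-b)+\lambda\sum_{l=1}^p\|a_l\|_1,\tag{2.2}$$
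where $a_l$ is column $l$ of $A$ and $\lambda>0$. We take $g$ to be the smoothed $\varepsilon$-insensitive loss of Wu and Lange (2010), with $\varepsilon+\delta<1$. This loss is nonnegative, convex, continuously differentiable and spherically symmetric. It equals $\|z\|_2-\varepsilon$ when $\|z\|_2\ge\varepsilon+\delta$.

When the classes have equal sizes, let $\bar x_l\in\mathbb R^k$ be the vector of class means of predictor $l$. Its *entry level* is
$$\lambda_l=\frac{\|Q^t\bar x_l\|_\infty}{\sqrt{k(k-1)}}.\tag{2.3}$$
As $\lambda$ decreases, the predictor with the largest entry level joins the model first (Lemma 1 in the Appendix).

### 2.2. A toy example

Take the standard simplex with $k=9$ and one case per class. Then $\|w_1\|_\infty=1/3$, while $\|w_j\|_\infty=5/6$ for $j>1$. Let the first predictor equal 2 in category A and 0 elsewhere. Let the second equal 1 in category B and 0 elsewhere.

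If B is numbered 1, the entry levels stand in the ratio $5:1$, and the stronger predictor enters first. If A is numbered 1, the ratio is $4:5$, and the weaker predictor enters first.

### 2.3. Label distortion

For a permutation $\pi$ of the classes, let $P_\pi e_j=e_{\pi(j)}$ and $T_\pi=Q^tP_\pi Q$. The matrix $T_\pi$ is orthogonal and sends $v_j$ to $v_{\pi(j)}$. After renumbering, the classifier $(A,b)$ is therefore represented by $(T_\pi A,T_\pi b)$, with the same loss. We define the *label distortion*
$$D(Q)=\max_\pi\max_{a\ne0}\frac{\|T_\pi a\|_1}{\|a\|_1}=\max_{\pi,h}\|T_\pi e_h\|_1 .$$

Call a norm *symmetric* if it is invariant under permutations and sign changes of coordinates. Examples include the $\ell_\infty$ norm and every mixture of lasso and Euclidean penalties.

**Proposition 1.** *Replace $\|\cdot\|_1$ in (2.2) by any symmetric norm, and let $V_\pi(\lambda)$ be the minimum value under the numbering $\pi$. For all data and all $\pi,\sigma,\lambda$,*
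$$V_\pi(\lambda)\le V_\sigma\bigl(D(Q)\lambda\bigr).$$
*For the lasso, no smaller constant has this property.*

Thus $D(Q)$ is exactly the worst-case change in the tuning constant needed to offset a renumbering.

**Proposition 2.** *Every orientation satisfies $D(Q)\le\sqrt{k-1}$. The standard simplex satisfies*
$$D(Q)\ge\sqrt k-\frac1{\sqrt k-1}.$$

## 3. Selection of a class marker

The asymmetry of the toy example persists with noisy data, even when $\lambda$ is chosen with hindsight. Suppose each class has $m$ cases, so that $n=km$. All predictor values are independent and normal with variance 1. Their means are 0, except that predictor 1 has mean $\mu$ in class $j$.

Let $E$ be the event that, for some $\lambda>0$, the objective (2.2) has a minimizer whose only nonzero slope column is $a_1$.

**Proposition 3.** *Consider a sequence of these problems with $k\to\infty$, $\log n=o(\log p)$, and $\varepsilon+\delta$ bounded away from 1. Put*
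$$\tau=\frac{m\mu^2\|w_j\|_\infty^2}{2\log p}.$$
*If $\liminf\tau>1$, then $\Pr(E)\to1$. If $\limsup\tau<1$, then $\Pr(E)\to0$.*

The scale $2\log p$ is familiar from lasso regression [Wainwright (2009)]. Orientation multiplies the required sample size by $\|w_j\|_\infty^{-2}$. For the standard simplex this factor is $k$ in class 1 and tends to 1 in every other class.

Some inflation is unavoidable. There are $k$ rows and only $k-1$ columns, so two rows attain their largest magnitudes in the same column. Since that column has unit length,
$$\max_j\|w_j\|_\infty^{-2}\ge2\quad\text{for every orientation.}\tag{3.1}$$

## 4. The doubling simplex

### 4.1. Construction

For disjoint nonempty sets $S$ and $T$ of classes, define the unit contrast
$$u(S,T)=\sqrt{\frac{|S||T|}{|S|+|T|}}\left(\frac{\mathbf 1_S}{|S|}-\frac{\mathbf 1_T}{|T|}\right).$$

We divide the classes into blocks that roughly double in size. Starting from $k$, apply the map $z\mapsto\lfloor z/2\rfloor-1$ until the value is at most 5. List the values in increasing order as $n_1<\cdots<n_M=k$, and put $n_0=0$. Note that $2\le n_1\le5$. Set
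$$B_r=\{n_{r-1}+1,\dots,n_r\},\qquad s_r=|B_r|,$$
and for $r\ge2$ let $u_r=u(B_r\cup\cdots\cup B_M,\,B_{r-1})$.

Index the columns by $h=2,\dots,k$. The *doubling simplex* is given by
$$q_h=\begin{cases}u(\{h\},\{1,\dots,h-1\}),&h\in B_1,\\[4pt] e_h-\dfrac1{s_r}\mathbf 1_{B_r}+\dfrac1{\sqrt{s_r}}\,u_r,&h\in B_r,\ r\ge2.\end{cases}\tag{4.1}$$

Each later block has one more coordinate than its internal contrasts need. The spare direction carries a contrast involving the preceding block. This costs a class in $B_r$ about $\sqrt{s_{r+1}/s_r}$ in $\ell_1$ norm.

Apart from the sign of $u_2$, the standard simplex is formula (4.1) with two blocks of sizes 1 and $k-1$. Doubling replaces one cost of order $\sqrt k$ by bounded costs borne by different classes. The device of sharing an exceptional vector among a block of basis vectors is classical in the theory of orthonormal systems [Olevskii (1975)].

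### 4.2. Bounded distortion

Let $\rho(Q)=\max_j\|w_j\|_1$ and $\kappa(Q)=\max_h\|q_h\|_1$. The following is our main result.

**Proposition 4.** *For every $k\ge2$, formula (4.1) defines an orientation with*
$$\rho(Q)\le2+\sqrt2,\qquad\kappa(Q)\le2+\sqrt2,\qquad\max_j\|w_j\|_\infty^{-2}=2 .$$
*Consequently, for every $a\in\mathbb R^{k-1}$,*
$$\frac{\|Qa\|_1}{2+\sqrt2}\le\|a\|_1\le(2+\sqrt2)\|Qa\|_1,\tag{4.2}$$
*and $D(Q)\le(2+\sqrt2)^2<12$.*

Up to a common scale, $Qa$ lists the effects of a predictor on the $k$ class scores. Hence $\|Qa\|_1$ is the label invariant penalty used by sum-to-zero methods. By (4.2), an unconstrained lasso in $k-1$ coordinates reproduces it within a universal factor. The doubling simplex also attains the bound (3.1). Adopting it changes only the table of vertices supplied to the fitting algorithm.

**Example.** For $k=6$ the blocks have sizes 2 and 4. To three decimals,
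$$Q=\begin{pmatrix}-0.707&-0.289&-0.289&-0.289&-0.289\\0.707&-0.289&-0.289&-0.289&-0.289\\0&0.894&-0.106&-0.106&-0.106\\0&-0.106&0.894&-0.106&-0.106\\0&-0.106&-0.106&0.894&-0.106\\0&-0.106&-0.106&-0.106&0.894\end{pmatrix}.$$

## 5. Limits on symmetry

### 5.1. Exact invariance

Let $D_k$ be the minimum of $D(Q)$ over all orientations.

**Proposition 5.** *We have $D_k=1$ if and only if $k\in\{2,4\}$. Moreover, $\liminf_{k\to\infty}D_k\ge\sqrt7-1$, and every orientation satisfies*
$$\rho(Q)\ge2\left(1-\frac1k\right)k^{-1/(2k-2)}=2-o(1).\tag{5.1}$$

### 5.2. Nested contrasts

A *nested* orientation splits the classes into two sets, splits each set again, and continues until only singletons remain. Each split $(S,T)$ contributes the column $u(S,T)$. The Helmert orientation splits off one class at a time. The Haar orientation, for $k$ a power of 2, always splits evenly.

**Proposition 6.** *The Helmert orientation satisfies $\log k\le D(Q)\le\log k+3$, and the Haar orientation satisfies $D(Q)\ge\sqrt{k/72}$. For $k\ge3$, every nested orientation satisfies*
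$$D(Q)\ge\log k-3\log\log k-37 .$$

Helmert contrasts are therefore asymptotically optimal among nested contrasts, and bounded distortion requires leaving this family. Table 1 collects the comparisons.

**Table 1.** *Comparison of orientations as $k\to\infty$. The last column is the worst-class sample size factor of Section 3.*

| Orientation | $\rho(Q)$ | $D(Q)$ | Sample size factor |
|---|---|---|---|
| Standard | $\sqrt k-o(1)$ | $\sqrt k-o(1)$ | $k$ |
| Haar | $<1+\sqrt2$ | of order $\sqrt k$ | 2 |
| Helmert | $\log k+O(1)$ | $\log k+O(1)$ | 2 |
| Doubling | $\le2+\sqrt2$ | $<12$ | 2 |
| Lower bound for all | $2-o(1)$ | $\sqrt7-1-o(1)$ | 2 |

### 5.3. Nonconvex penalties

For $0\le\gamma\le1$, let $|a|_\gamma=\sum_h|a_h|^\gamma$, with $0^0=0$. Define $D_\gamma(Q)$ as the largest value of $|T_\pi a|_\gamma/|a|_\gamma$. The case $\gamma=1$ is the lasso, and the case $\gamma=0$ counts nonzero coefficients.

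**Proposition 7.** *For $0\le\gamma<1$,*
$$\tfrac1{20}\,k^{(1-\gamma)/3}\le\min_QD_\gamma(Q)\le12\,k^{1-\gamma}.$$

Together with Propositions 1 and 4, this shows that a bridge penalty admits bounded label distortion exactly when it is convex.

## 6. Discussion

Once a lasso penalty is imposed, the orientation of the simplex becomes part of the statistical model. The standard choice treats $k-1$ classes alike and places the whole cost of the missing coordinate on class 1. Proposition 4 shows that this cost can be shared so that no class, and no pattern of class effects, suffers more than a constant factor from renumbering.

For $k=4$ the standard simplex is already perfectly symmetric. For other moderate values of $k$, Helmert contrasts are a sensible replacement. They attain the optimal sample size factor, and our upper bound on their distortion is smaller than our bound for the doubling simplex until $k$ is in the thousands. The doubling simplex has a smaller value of $\rho(Q)$, the largest penalty on a unit class marker, for every $k\ge31$.

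We have not determined the best constant, which for large $k$ lies between 1.64 and 11.66, or the exact exponent in Proposition 7. Our results concern penalties and variable selection. We have not measured the effect of orientation on misclassification rates in real data.

## Appendix: Proofs

### A.1. Three lemmas

**Lemma 1.** *Suppose the classes have equal sizes. Then $(0,0)$ minimizes (2.2) if and only if $\lambda\ge\max_l\lambda_l$. If $\lambda_1>\max_{l\ge2}\lambda_l$, then for $\lambda$ slightly below $\lambda_1$ the only nonzero slope column of every minimizer is $a_1$.*

*Proof.* Since $\nabla g(v_j)=v_j$, the gradient of the loss at $(0,0)$ is 0 in $b$ and $-Q^t\bar x_l/\sqrt{k(k-1)}$ in $a_l$. The subgradient conditions give the first claim.

For fixed $\lambda$, all minimizers have the same case gradients $\nabla g(y_i-Ax_i-b)$. Indeed, each convex term of (2.2) is affine on the segment joining two minimizers. A differentiable convex function has constant gradient along any segment on which it is affine.

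Now restrict the model to predictor 1, and let $\lambda\uparrow\lambda_1$. The restricted minimizers have $a_1\ne0$, since otherwise $(0,0)$ would also be optimal. They are bounded, and their cluster points minimize the restricted objective at $\lambda_1$. Their case gradients therefore converge to those at $(0,0)$. For $\lambda$ near $\lambda_1$, every other column thus has a gradient of $\ell_\infty$ norm strictly below $\lambda$. The restricted minimizers solve the full problem, and the strict inequalities force $a_l=0$ for $l\ge2$ in every solution. ∎

**Lemma 2.** *If $S$ and $S'$ each contain $s$ classes, where $1\le s<k$, then*
$$D(Q)\ge\frac{k}{s(k-s)}\,\|Q^t\mathbf 1_{S'}\|_\infty\,\|Q^t\mathbf 1_S\|_1 .$$

*Proof.* Put $\theta=q_h^t\mathbf 1_{S'}$, and average $P_\pi q_h$ over all $\pi$ with $\pi(S')=S$. The average equals $\theta/s$ on $S$ and $-\theta/(k-s)$ elsewhere. Since $Q^t\mathbf 1=0$, the average of $T_\pi e_h$ is $\theta k\,Q^t\mathbf 1_S/[s(k-s)]$. Its $\ell_1$ norm is at most $D(Q)$. Maximize over $h$. ∎

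**Lemma 3.** *Fix a column $q_h$ and disjoint pairs of classes $(j_i,j_i')$. Put $\Delta_i=Q_{j_ih}-Q_{j_i'h}$. For $0\le\gamma\le1$,*
$$\sum_i|\Delta_i|^\gamma\le6D_\gamma(Q).$$

*Proof.* Let $d_i=w_{j_i}-w_{j_i'}$, and let $\sigma_i$ be independent random signs. Let $\pi$ swap the pairs with $\sigma_i=-1$, and let $\pi'$ swap the other pairs. Then
$$Z=\sum_i\sigma_i\Delta_id_i=T_\pi e_h-T_{\pi'}e_h .$$
Subadditivity gives $|Z|_\gamma\le2D_\gamma(Q)$.

Each coordinate $Z_c$ satisfies $\mathrm EZ_c^4\le3(\mathrm EZ_c^2)^2$. As in the usual proof of Khintchine's inequality, Hölder's inequality
$$\mathrm EZ_c^2\le(\mathrm E|Z_c|^\gamma)^{2/(4-\gamma)}(\mathrm EZ_c^4)^{(2-\gamma)/(4-\gamma)}$$
then gives $\mathrm E|Z_c|^\gamma\ge\frac13(\mathrm EZ_c^2)^{\gamma/2}$.

The weights $\omega_{ic}=d_{ic}^2/2$ satisfy $\sum_c\omega_{ic}=1$. Because the pairs are disjoint and column $c$ has unit length, they also satisfy $\sum_i\omega_{ic}\le1$. Concavity yields
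$$(\mathrm EZ_c^2)^{\gamma/2}\ge\Bigl(\sum_i\omega_{ic}\Delta_i^2\Bigr)^{\gamma/2}\ge\sum_i\omega_{ic}|\Delta_i|^\gamma .$$
Summing over $c$ completes the proof. ∎

### A.2. Proof of Proposition 1

Write $D=D(Q)$. Since $T_\pi^t=T_{\pi^{-1}}$, every $T_\pi$ has absolute row and column sums at most $D$. A nonnegative square matrix with row and column sums at most 1 is dominated entrywise by a convex combination of permutation matrices [Marshall, Olkin and Arnold (2011), Chapter 2]. A symmetric norm $N$ is monotone in the absolute values of the coordinates, so $N(T_\pi a)\le DN(a)$. Transporting a minimizer from one numbering to the other proves the inequality.

For sharpness, choose $\pi$ and $a\ne0$ with $\|T_\pi a\|_\infty=D\|a\|_\infty$. Take one case per class and a single predictor with values $Qa$. If its entry level is $\lambda_1$, then its entry level under $\pi$ is $D\lambda_1$. By Lemma 1, $V_{\rm id}(\lambda_1)=1-\varepsilon$, whereas $V_\pi(K\lambda_1)<1-\varepsilon$ for $K<D$. ∎

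### A.3. Proof of Proposition 2

Each $T_\pi e_h$ is a unit vector in $\mathbb R^{k-1}$, which gives the upper bound. By (2.1),
$$\|w_1\|_1=\frac{k-1}{\sqrt k},\qquad\|w_2\|_\infty\ge1-\frac1{k-\sqrt k}.$$
Apply Lemma 2 with $S=\{1\}$ and $S'=\{2\}$. ∎

### A.4. Proof of Proposition 3

The vectors $Z_l=\sqrt m\,Q^t\bar x_l$ are normal with identity covariance. Their means vanish for $l\ge2$, and $Z_1$ has mean $\sqrt m\,\mu w_j$. Also $\lambda_l=\|Z_l\|_\infty/\sqrt{n(k-1)}$. Since $\log k=o(\log p)$,
$$\|Z_1\|_\infty=\{\sqrt\tau+o_P(1)\}\sqrt{2\log p}.\tag{A.1}$$

A union bound shows that $\max_{l\ge2}\|Z_l\|_\infty\le\sqrt{2\log(pk)}$ with probability tending to 1. If $\liminf\tau>1$, Lemma 1 therefore gives $\Pr(E)\to1$.

Now suppose $\limsup\tau<\theta^2$, where $0<\theta<1$. Let $X_l\in\mathbb R^n$ hold the values of predictor $l$. We claim that, with probability tending to 1,
$$\max_{l\ge2}|z^tX_l|\ge\bigl(\theta\sqrt{2\log p}-1\bigr)\|z\|_2\quad\text{for all }z\in\mathbb R^n.\tag{A.2}$$

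This follows from a standard net argument. With probability at least $1-2n/p$, all noise columns satisfy $\|X_l\|_2\le H=2\sqrt{n\log p}$. The unit sphere has a $1/H$-net with at most $(3H)^n=\exp(p^{o(1)})$ points. At each net point $z$, independence gives
$$\Pr\Bigl(\max_{l\ge2}|z^tX_l|<\theta\sqrt{2\log p}\Bigr)\le\exp\bigl(-p^{1-\theta^2-o(1)}\bigr).$$
A union bound over the net proves (A.2).

Suppose $E$ occurs with tuning constant $\lambda$ and minimizer $(A,b)$. Convexity gives
$$f(A,b)\ge f(0,0)+(\lambda-\lambda_1)\|a_1\|_1,$$
so $\lambda\le\lambda_1$.

All fitted values lie in the span of $a_1$ and $b$. If $\Pi$ projects onto this span, then $\sum_c\|\Pi v_c\|_2^2\le2k/(k-1)\le4$. Hence at most $4/[1-(\varepsilon+\delta)^2]$ vertices lie within distance $\varepsilon+\delta$ of the span. In all other classes, the case gradients $\nabla g(y_i-Ax_i-b)$ have length 1.

The squared lengths of the case gradients therefore sum to at least $n[1-O(1/k)]$. Some coordinate of these gradients forms a vector $z\in\mathbb R^n$ with
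$$\|z\|_2^2\ge\frac{n[1-O(1/k)]}{k-1}.$$
Optimality requires $|z^tX_l|\le n\lambda\le n\lambda_1$ for every $l$. On the event (A.2), this forces $\|Z_1\|_\infty\ge\{\theta-o(1)\}\sqrt{2\log p}$. By (A.1), the last event has probability tending to 0. ∎

### A.5. Proof of Proposition 4

*Orthonormality.* The vectors $u_r$ are constant on blocks. They are orthonormal because each is constant on the support of every later one. The Helmert columns in $B_1$ and the vectors $e_h-s_r^{-1}\mathbf 1_{B_r}$ sum to 0 within a single block, so they are orthogonal to all the $u_r$. Columns from different blocks are thus orthogonal. The Helmert columns are orthonormal, and for $h,h'\in B_r$ with $r\ge2$,
$$q_h^tq_{h'}=\bigl(1_{\{h=h'\}}-s_r^{-1}\bigr)+s_r^{-1}.$$
Every column sums to 0, so $Q$ is an orientation.

*Block sizes.* For $r\ge2$ the construction gives $s_r\in\{n_{r-1}+2,n_{r-1}+3\}$. Whenever the indicated blocks exist, it follows that
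$$s_r\ge4,\qquad s_r>n_{r-1},\qquad|s_{r+1}-2s_r|\le1\qquad(r\ge2).$$
Since $2\le s_1\le5$, we also have $2s_1-3\le s_2\le2s_1+1$ and $s_2\le8$.

Put $t_r=s_r+\cdots+s_M$. For $r\ge2$ define
$$\alpha_r=\sqrt{\frac{s_{r-1}s_r}{t_{r-1}t_r}},\qquad\beta_r=\sqrt{\frac{s_{r-1}t_r}{s_rt_{r-1}}}.$$
Then $\alpha_r^2\le s_{r-1}/t_{r-1}\le1/2$ and $\beta_r^2\le s_{r-1}/s_r$. For $h\in B_r$ with $r\ge2$,
$$Q_{jh}=\begin{cases}0,&j\text{ precedes }B_{r-1},\\-\beta_r/s_{r-1},&j\in B_{r-1},\\1_{\{j=h\}}-(1-\alpha_r)/s_r,&j\in B_r,\\\alpha_r/s_r,&j\text{ follows }B_r.\end{cases}\tag{A.3}$$

*Columns.* A Helmert column has $\ell_1$ norm $2\sqrt{(h-1)/h}<2$. The $\ell_1$ norm of any zero-sum vector is twice its negative mass. Thus (A.3) gives
$$\|q_h\|_1=2\beta_r+2(1-\alpha_r)\Bigl(1-\frac1{s_r}\Bigr)\le2\sqrt{\frac{s_{r-1}}{s_r}}+2-\frac2{s_r}.$$
The right side is at most $2+\sqrt2$ precisely when
$$2s_{r-1}-s_r\le2\sqrt2+2/s_r .$$
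For $r\ge3$ the left side is at most 1. For $r=2$ it is at most 3, while the right side is at least $2\sqrt2+1/4>3$. Hence $\kappa(Q)\le2+\sqrt2$.

*Rows.* Let $j\in B_r$ with $r\ge2$. Summing (A.3) over blocks of columns gives
$$\|w_j\|_1\le\sum_{i=2}^{r-1}\alpha_i+1+(1-\alpha_r)\Bigl(1-\frac2{s_r}\Bigr)+\sqrt{\frac{s_{r+1}}{s_r}},$$
where the last term is absent if $r=M$. Since the $t_i$ decrease, the Cauchy–Schwarz inequality shows that
$$\sum_{i=2}^{r-1}\alpha_i\le\sqrt{\frac{n_{r-2}n_{r-1}}{t_{r-1}t_r}}\le\alpha_r .$$
Consequently,
$$\|w_j\|_1\le2-\frac{2(1-\alpha_r)}{s_r}+\sqrt{2+\frac1{s_r}}\le2+\sqrt2+\frac1{s_r}\Bigl(\frac1{2\sqrt2}-2+\sqrt2\Bigr)<2+\sqrt2 .$$

For $j\in B_1$, the Helmert columns contribute at most four entries. Their squares sum to $1-1/s_1\le4/5$, so their magnitudes sum to at most $4/\sqrt5$. The columns in $B_2$ contribute at most $\sqrt{s_2/s_1}\le\sqrt{5/2}$. The total is below $3.38$, and hence $\rho(Q)\le2+\sqrt2$.

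*Conclusion.* Every row in $B_1$ has a Helmert entry of magnitude at least $1/\sqrt2$. Every other row has $Q_{jj}\ge3/4$. Thus equality holds in (3.1). Finally,
$$\|Qa\|_1\le\kappa(Q)\|a\|_1,\qquad\|Q^tx\|_1\le\rho(Q)\|x\|_1 .$$
These inequalities give (4.2) and $D(Q)\le\rho(Q)\kappa(Q)$. ∎

### A.6. Proof of Proposition 5

We have $D(Q)=1$ exactly when every $T_\pi$ is a signed permutation matrix. This is immediate for $k=2$. For $k=4$, the standard vertices are the points $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. The 24 signed permutation matrices with an even number of negative entries realize all permutations of these vertices.

The map $\pi\mapsto T_\pi$ is an injective homomorphism. For $k=3$, a group of order 6 cannot embed in the signed permutation group of order 8. For $k\ge5$, the alternating group is simple and has order greater than $(k-1)!$. It must therefore permute the $k-1$ axes trivially. Its matrices would then be diagonal and would commute, a contradiction.

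To prove (5.1), note that a zero-sum vector $q$ is $\|q\|_1/2$ times a convex combination of vectors $e_i-e_j$. Consider a matrix with first column $k^{-1/2}\mathbf 1$ and all other columns of the form $e_i-e_j$. Its determinant is 0 or $\pm\sqrt k$. To see this, add all other rows to the first, and recall that every minor of a directed incidence matrix is 0 or $\pm1$. Multilinearity now yields
$$1=\bigl|\det(k^{-1/2}\mathbf 1,Q)\bigr|\le\sqrt k\prod_h\frac{\|q_h\|_1}2 .$$
The arithmetic-geometric mean inequality gives $\sum_{j,h}|Q_{jh}|\ge2(k-1)k^{-1/(2k-2)}$, which implies (5.1).

For the limit, let $x=\max_{j,h}|Q_{jh}|$. Lemma 2 with $s=1$ and (5.1) give $D(Q)\ge2x-o(1)$.

Fix $\eta>0$. Each row and each column has at most $\eta^{-2}$ entries exceeding $\eta$ in magnitude. If $k>\eta^{-4}+1$, some row $j\ne1$ shares no column of such entries with row 1. Then $d=w_1-w_j$ has $y=\|d\|_\infty\le x+\eta$.

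The transposition of 1 and $j$ has $T_\pi=I-dd^t$. Since $y\|d\|_1\ge\|d\|_2^2=2$, a column at which $|d_h|=y$ has $\ell_1$ norm
$$|1-y^2|+y(\|d\|_1-y)\ge3-2y^2 .$$
Letting $k\to\infty$ and then $\eta\to0$ gives
$$\liminf D_k\ge\min_{x\ge0}\max\{2x,\,3-2x^2\}=\sqrt7-1.\qquad∎$$

### A.7. Proof of Proposition 6

We use the inequality $\log y\le(y-1)/\sqrt y$ for $y\ge1$.

For Helmert contrasts, $\|w_1\|_1=\sum_{h=2}^k[h(h-1)]^{-1/2}\ge\log k$ and $\|w_k\|_\infty=\sqrt{(k-1)/k}$. Lemma 2 gives $D(Q)\ge\log k$. A permuted Helmert column $x$ has zero sum and $\|x\|_1\le2$, so its partial sums have magnitude at most 1. Hence
$$\|Q^tx\|_1\le\sum_{h=2}^k\Bigl(|x_h|+\frac1{h-1}\Bigr)\le3+\log k .$$

For a general nested orientation, start from the full set of classes and always pass to a larger part. The sizes $k=N_0>N_1>\cdots$ satisfy $N_{i+1}\ge N_i/2$. Let $c_i=N_i-N_{i+1}$ be the size of the smaller part at split $i$. The two nonzero values in that column differ by
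$$\sqrt{\frac{N_i}{c_iN_{i+1}}}\ge\frac1{\sqrt{c_i}}.$$
Pair each member of the smaller part with a distinct member of the larger part. Lemma 3 gives $\sqrt{c_i}\le6D(Q)$. Taking $c_0=k/2$ proves the Haar bound.

For the general bound we may assume $\log k>37$ and $D(Q)\le\log k$. Then every $c_i\le36\log^2k$. Set $L=\log^3k$, and let $J$ be the last index with $N_J\ge L$. We have $J\ge1$ and $N_J<2L$.

Let $S'$ be the largest of the smaller parts at the splits $i<J$, and put $s=|S'|<L$. Its own column shows that
$$\|Q^t\mathbf 1_{S'}\|_\infty\ge\sqrt{s(1-s/L)} .$$
Choose a set $S$ of $s$ classes inside the set of size $N_J$. It lies in the larger part of every split $i<J$. Since $s\ge c_i$ for these splits,
$$\|Q^t\mathbf 1_S\|_1\ge s\sum_{i<J}\sqrt{\frac{c_i}{N_iN_{i+1}}}\ge\sqrt s\sum_{i<J}\log\frac{N_i}{N_{i+1}}\ge\sqrt s\,\log\frac k{2L}.$$
Lemma 2 now gives
$$D(Q)\ge\Bigl(1-\frac{36}{\log k}\Bigr)\log\frac k{2L}\ge\log k-3\log\log k-37.\qquad∎$$

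### A.8. Proof of Proposition 7

Subadditivity gives $D_\gamma(Q)=\max_{\pi,h}|T_\pi e_h|_\gamma$. The upper bound follows from Proposition 4 and the inequality $|a|_\gamma\le k^{1-\gamma}\|a\|_1^\gamma$.

For the lower bound put $K=D_\gamma(Q)\ge1$. We may assume $k\ge4$. Subtract from each column of $Q$ its median, and call the resulting matrix $W$.

In any column, pair the $i$th largest entry with the $i$th smallest. Each paired entry differs from the median by at most the gap in its pair, and an unpaired entry equals the median. By Lemma 3, every column of $W$ has $|\cdot|_\gamma\le12K$.

Let $\Delta$ be the range of a column $q_h$. Subtracting a constant cannot shorten a zero-sum vector, so $1\le12K\Delta^{2-\gamma}$. In particular, $\Delta^{-\gamma}\le12K$.

Given classes $i\ne j$, permute the two extreme entries of $q_h$ into positions $i$ and $j$, and then exchange them. This expresses $\Delta(w_i-w_j)$ as $T_\pi e_h-T_{\pi'}e_h$. Hence $|w_i-w_j|_\gamma\le24K^2$.

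By averaging, some row of $W$ has $|\cdot|_\gamma\le12K$. Since $W$ and $Q$ have the same row differences, every row has $|\cdot|_\gamma\le36K^2$. Each row of $G=WW^t$ therefore satisfies
$$\sum_j|G_{ij}|^\gamma\le432K^3.\tag{A.4}$$

Distinct rows of $W$ are at distance $\sqrt2$. It follows that
$$G=I+\xi\mathbf 1^t+\mathbf 1\xi^t,\qquad\xi_i=(G_{ii}-1)/2 .$$
Because $W$ has only $k-1$ columns, $G$ is singular. The operator norm of $G-I$ is thus at least 1, and some $i$ has $|\xi_i|\ge1/(2k)$.

Let $S=\{j\ne i:|\xi_i+\xi_j|<|\xi_i|/2\}$. If $|S|\le k/2$, then row $i$ of $G$ has at least $k/2-1$ entries of magnitude at least $1/(4k)$. Otherwise the same is true of every row indexed by $S$, because $|\xi_j+\xi_{j'}|>|\xi_i|$ for distinct $j,j'\in S$. In either case (A.4) gives
$$432K^3\ge(k/2-1)(4k)^{-\gamma}\ge k^{1-\gamma}/16 .$$
Since $16\cdot432<20^3$, the result follows. ∎
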